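\documentclass{autart}
\usepackage{mathtools,amssymb,bm}
\usepackage{natbib}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tp}{^{\intercal}}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Lattice Approach to Eigenvalue Recovery from $n+1$ Measurements in Randomly Initialized Networks with Quantized Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The observable eigenvalues of a linear network of $n$ agents can be computed from $2n$ exact samples of one scalar output, and in general this number cannot be lowered. We show that $n+1$ samples suffice when the weights are rational and the initial state is random, and we determine the precision that the samples need. Suppose that the weights are multiples of a known $1/q$ with $q\ge2$, the spectral radius is at most one, the output weights are integers, and the initial state is uniform on the unit cube. For $1\le j=o(n)$, exact recovery from $n+j$ samples has a sharp threshold at $n^2\log_2(q)/(2j)$ bits per sample. A polynomial-time algorithm succeeds with high probability at any fixed factor above the threshold, and every estimator fails on some network of the class at any fixed factor below it. The network may be directed or defective, and no eigenvalue separation is assumed. If the spectrum is known to be real and $q\ge3$, the threshold holds with $q/2$ in place of $q$. For continuous-time networks of bounded norm, under the same quantization and randomness, about $(1+\theta)n$ samples suffice for any fixed $\theta>0$, with a sampling period independent of $n$.
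\end{abstract}

\begin{keyword}
Multiagent networks; spectral identification; quantized weights; lattice reduction; logarithmic capacity
\end{keyword}

\end{frontmatter}

\section{Introduction}

The eigenvalues of a graph matrix govern how fast a network reaches consensus, whether it synchronizes, and how a random walk mixes on it \citep{Chung97,Mesbahi10}. An agent that wants to learn these eigenvalues often sees nothing but its own state. It is then natural to ask how long the agent must observe, and how accurately.

\citet[Theorem~3]{Hayhoe20} showed that $2n$ consecutive values of a scalar output determine the observable eigenvalues of any network of $n$ single integrators. If there are $r$ such eigenvalues, counted with multiplicity, their method solves an $r\times r$ Hankel system built from $2r$ exact samples. Two samples per mode are also the cost of Prony's method and of the Berlekamp--Massey algorithm \citep{Massey69}. Related recurrence methods appear in minimum-time consensus \citep{Yuan13} and in dynamical sampling \citep{Aldroubi16}. More recently, \citet{Cai26} have treated outliers, and \citet{Oussa26} has removed aliasing in continuous time by sampling with two clocks. These methods allow arbitrary real weights. However, the adjacency, Laplacian and normalized Laplacian matrices of an unweighted graph are rational, and so is any weight matrix stored in a digital controller.

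Closer to our technique are works that recover discrete unknowns by lattice reduction \citep{LLL82}. Integer relations among real numbers can be found in polynomial time \citep{Hastad89}, and \citet{Gamarnik21} use this idea for regression with rational coefficients. \citet{Stern87} attacks truncated congruential generators by finding a relation shared by several shifts of a sequence. \citet{Kauers22} use lattices to guess recurrences from fewer terms than linear algebra requires. Our analysis follows the pattern of \citet{Lagarias85} and \citet{Frieze86}, in which a union bound excludes false short vectors. For $n+1$ samples, this pattern readily gives some polynomial bound on the precision. We are not aware of an earlier result that gives the trade-off between horizon and precision for spectral recovery, its leading constant, or a matching converse.

In this paper we consider networks whose weights are multiples of a known $1/q$, with integer output weights and a random initial state. The observable eigenvalues lie in a known compact set of logarithmic capacity $\kappa\ge1/q$. For every $1\le j\le n$, we give a polynomial-time algorithm that, with high probability, stops after $r+j$ samples and returns the polynomial of the observable eigenvalues exactly. It does not need to know $r$. It tolerates adversarial errors of size $2^{-b}$, where
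\[
b=\frac{n^2}{2j}\bigl(\log_2(q\kappa)+\epsilon\bigr)+O(n\log_2 2q)
\]
and $\epsilon>0$ is any fixed number. The leading constant is optimal when $j=o(n)$, both for the unit disc ($q\ge2$) and for the interval $[-1,1]$ ($q\ge3$). To reach it, we cover the admissible polynomials by polynomially many ellipsoids whose volumes are controlled by $\kappa$, and search each ellipsoid separately. Our hypotheses are stronger than those of \citet{Hayhoe20}. This is unavoidable: we show that $2n$ samples are necessary if either the quantization or the randomness is dropped.

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:lap} explains the idea for Laplacian dynamics with exact data. Section~\ref{sec:dt} contains the main theorem and its converse, and Section~\ref{sec:ct} treats continuous time. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

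\section{Background and Notation}\label{sec:bg}

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
Symbol & Meaning\\ \hline
$G$ & $n\times n$ graph matrix\\
$\mathbf e_i$ & $i$-th coordinate vector\\
$q$ & common denominator of the weights\\
$p_G$, $r$ & observable polynomial and its degree\\
$j$ & number of samples beyond $r$\\
$b$ & precision of a sample, in bits\\
$\K$, $\kappa$ & spectral region and its capacity\\
$\log$, $\ln$ & binary and natural logarithms
\end{tabular}
\end{table}

We study the network of single integrators
\begin{equation}\label{eq:dt}
\x[k+1]=G\x[k],\quad \x[0]=\x_0,\quad y[k]=\cv\tp\x[k],
\end{equation}
where $G$, $\x_0$ and $\cv\ne0$ are real and unknown. The \emph{observable polynomial} $p_G$ is the monic polynomial of least degree with $\cv\tp p_G(G)=0$. It divides every $f$ with $\cv\tp f(G)=0$, so its degree $r$ is at most $n$. Its roots are the eigenvalues of the observable part of $(G,\cv\tp)$, with their multiplicities.

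The Hankel method of \citet{Hayhoe20} computes the shortest linear recurrence of $y$ from $y[0],\dots,y[2n-1]$. If $\x_0$ has a density, this recurrence is almost surely given by $p_G$, since $\cv\tp f(G)\x_0\neq0$ almost surely for each of the finitely many proper monic divisors $f$ of $p_G$.

A polynomial $f(z)=\sum_{i=0}^d f_iz^{d-i}$ of degree at most $d$ is identified with the vector $(f_0,\dots,f_d)$. Unmarked norms are Euclidean. We use two published facts.

\begin{itemize}
\item[(F1)] The logarithmic capacity of a compact set $\K\subset\mathbb C$ equals $\lim_{\ell\to\infty}(\inf_h\max_{\K}|h|)^{1/\ell}$, where $h$ ranges over the monic polynomials of degree $\ell$. The closed unit disc has capacity $1$, and $[-1,1]$ has capacity $1/2$ \citep[Chapter~5]{Ransford95}.
\item[(F2)] For each $\epsilon>0$ there are a constant $C_0$ and a deterministic polynomial-time algorithm that, given a rational basis of a lattice of rank $m$, returns a nonzero lattice vector at most $C_02^{\epsilon m}$ times as long as a shortest one \citep{Schnorr87}.
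\end{itemize}

\section{Laplacian Dynamics with Exact Measurements}\label{sec:lap}

Consider first the normalized Laplacian $G=D^{-1}A$ of an unweighted graph, with degree matrix $D$ and adjacency matrix $A$, observed at one agent. The coefficients of $p_G(z)=z^r+\alpha_{r-1}z^{r-1}+\dots+\alpha_0$ satisfy
\begin{equation}\label{eq:rel}
y[r]+\alpha_{r-1}y[r-1]+\dots+\alpha_0y[0]=0.
\end{equation}
Over the reals this is one equation in $r$ unknowns, which is why the Hankel method needs $r-1$ further shifts of it. Here the unknowns are rational, and a standard genericity argument shows that one equation is enough. The argument applies to any rational matrix.

\begin{prop}\label{prop:exact}
Let $G$ be rational and let $\x_0$ have a density. Almost surely, $y[0],\dots,y[n]$ determine $p_G$. If $\cv$ is also rational, then almost surely $y[0],\dots,y[r-1]$ are linearly independent over $\mathbb Q$, so that \eqref{eq:rel} has exactly one rational solution.
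\end{prop}
\begin{pf}
See Appendix~\ref{app:exact}.
\end{pf}

Rational dependence cannot be tested on rounded data, so Proposition~\ref{prop:exact} is not yet an algorithm. We next determine how much precision is needed in place of exactness.

\section{Spectral Recovery for Discrete-Time Dynamics}\label{sec:dt}

Fix a compact set $\K\subset\mathbb C$ that is symmetric about the real axis and has capacity $\kappa>0$, and fix a rational $\epsilon\in(0,1)$. Constants denoted by $C,C_1,C_2,\dots$ depend only on $\K$ and $\epsilon$. The estimator knows $n$ and the positive integers $q$ and $b$ in the following assumptions.

\begin{itemize}
\item[(A1)] The entries of $qG$ and of $\cv$ are integers, the roots of $p_G$ lie in $\K$, and $q\kappa\ge1$.
\item[(A2)] The entries of $\x_0$ are independent. Either each has a density bounded by $1$, or there is an integer $M\ge2^b$ such that each lies in $M^{-1}\mathbb Z$ and takes no value with probability above $1/M$.
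\item[(A3)] The measurements are rational numbers $\hat y[k]$ with $|\hat y[k]-y[k]|\le2^{-b}$. The errors may depend on $G$, $\cv$ and $\x_0$ in any way.
\end{itemize}

Assumption (A2) holds for the uniform distribution on $[0,1]^n$, and also for its truncation to $b$ binary digits. Under (A1), $q^rp_G(z/q)$ is a monic rational divisor of the characteristic polynomial of $qG$. By Gauss's lemma its coefficients are integers. Hence $p_G\in\PP_r$, where
\[
\PP_d\coloneqq\Bigl\{\sum_{i=0}^df_iz^{d-i}\;:\;q^if_i\in\mathbb Z\text{ for all }i\Bigr\}.
\]

We will find $p_G$ as a short vector in this lattice, and the choice of norm matters. For instance, a Euclidean ball containing all monic polynomials with roots in the unit disc has radius $2^{\Omega(d)}$. This inflates the number of competing lattice points by a factor $2^{\Omega(d^2)}$. The next lemma removes that loss.

\begin{lem}\label{lem:cover}
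There are a rational $\rho\in(\kappa,2^\epsilon\kappa]$ and an integer $C_1\ge1+\max_{\K}|z|$ with the following property. For every $d\ge0$ one can compute, in time polynomial in $d$, a set $\mathcal T_d$ of at most $(d+1)^{C_1}$ rational matrices of size $(d+1)\times(d+1)$ such that:
\begin{itemize}
\item[(a)] every $T\in\mathcal T_d$ is lower triangular with diagonal $1,\rho^{-1},\dots,\rho^{-d}$;
\item[(b)] $\|f\|_1\le C_1^{d+1}\|Tf\|$ for all $T\in\mathcal T_d$ and all $f$;
\item[(c)] every real monic $p$ of degree $d$ with all roots in $\K$ satisfies $\|Tp\|\le C_12^{\epsilon d}$ for some $T\in\mathcal T_d$.
\end{itemize}
\end{lem}
\begin{pf}
See Appendix~\ref{app:cover}.
\end{pf}

Let $1\le j\le n$. For $T\in\mathcal T_d$ and $f\in\PP_d$, define
\[
\Phi_T(f)\coloneqq\Bigl(Tf,\ \Bigl(\frac{2^b}{C_1^{n}}\sum_{i=0}^df_i\,\hat y[d-i+k]\Bigr)_{k=0}^{j-1}\Bigr).
\]
This map is linear and injective, and it uses only the first $d+j$ measurements. Put $R\coloneqq C_24^{\lceil\epsilon n\rceil}$, with an integer $C_2$ so large that, for all $n$,
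\begin{equation}\label{eq:R}
R\ge C_02^{\epsilon(n+1)}\bigl(C_12^{\epsilon n}+\sqrt n\bigr).
\end{equation}

\noindent\textbf{Algorithm 1.} For $d=0,1,\dots,n$ and each $T\in\mathcal T_d$, apply (F2) to the lattice $\Phi_T(\PP_d)$. As soon as the returned vector $\Phi_T(f)$ has length at most $R$, stop and output $f$ divided by its leading coefficient. If this never happens, report failure.

We can now state the main result.

\begin{thm}\label{thm:main}
There is a constant $C$ such that the following holds. Assume (A1)--(A3), let $1\le j\le n$ and $0<\delta<1$, and suppose that
\begin{equation}\label{eq:b}
b\ge\frac{n^2}{2j}\bigl(\log(q\kappa)+5\epsilon\bigr)+Cn\log(2q)+\log\frac1\delta.
\end{equation}
With probability at least $1-\delta$ over $\x_0$, and for all admissible errors at once, Algorithm~1 stops after exactly $r+j$ measurements and outputs $p_G$. For fixed $\K$ and $\epsilon$, its running time is polynomial in $n$, $b$, $\log q$ and the bit length of the measurements.
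\end{thm}
\begin{pf}
See Appendix~\ref{app:main}.
\end{pf}

Taking $j=1$ reduces the horizon from $2r$ to $r+1$. Taking $j=\lceil\theta n\rceil$ with $0<\theta\le1$ and $\delta=2^{-n}$ requires $O(\theta^{-1}n\log2q)$ bits per sample. Condition \eqref{eq:b} does not involve eigenvalue gaps, Jordan structure, or the conditioning of the observability matrix.

\begin{rmk}\label{rmk:lll}
The degree of the polynomial running time grows as $\epsilon\to0$. For the unit disc there is a simpler version, which takes $\mathcal T_d=\{I\}$, $\rho=1$, $C_1=2$ and makes one call to the LLL algorithm for each $d$. Since $\|p_G\|\le2^n$ and LLL has approximation factor at most $2^{n/2}$, one may take $R=\lceil2^{3n/2+1}\rceil$. The proof of Theorem~\ref{thm:main} then gives \eqref{eq:b} with $3$ in place of $5\epsilon$.
\end{rmk}

\begin{rmk}\label{rmk:realc}
Real output weights are allowed if $(G,\cv\tp)$ is observable and (A2) holds with densities. If the observability matrix has least singular value $\sigma$, it suffices to add $\max\{0,\log(\sqrt n/\sigma)\}$ to the right side of \eqref{eq:b}. This is shown at the end of Appendix~\ref{app:main}.
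\end{rmk}

\subsection{Limits on Horizon and Precision}

The next result applies to all estimators, including randomized ones and those with unlimited running time.

\begin{thm}\label{thm:lower}
Let $\K$ be the closed unit disc and $q\ge2$, or let $\K=[-1,1]$ and $q\ge3$. Let $n\ge2$ and $0\le j\le n$, let $\cv=\mathbf e_1$, and let $\x_0$ be uniform on $[0,1]^n$. Suppose that an estimator receives $y[0],\dots,y[n+j-1]$, each rounded to the nearest multiple of $2^{1-b}$. Then, for some $G$ satisfying (A1), it outputs $p_G$ with probability at most
\[
2^{j(b+4n+1)}\,(2n)^n\,(q\kappa)^{-n^2/2}.
\]
If $j=0$, the same bound and the bound $1/3$ hold even for exact measurements.
\end{thm}
\begin{pf}
See Appendix~\ref{app:lower}.
\end{pf}

Thus $n+1$ is the shortest horizon that works for the whole class. Together, the two theorems locate the threshold in precision.

\begin{cor}\label{cor:threshold}
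Let $\K$, $q$ and $\x_0$ be as in Theorem~\ref{thm:lower}, and fix $\theta\in(0,1)$. Let $n\to\infty$ with $1\le j=o(n)$, where $q$ may depend on $n$, and put
\[
b^\star\coloneqq\frac{n^2}{2j}\log(q\kappa).
\]
Consider the probability of recovering $p_G$ from $n+j$ measurements, in the worst case over (A1) and (A3). If $b\ge(1+\theta)b^\star$, it tends to one for a polynomial-time algorithm. If $b\le(1-\theta)b^\star$, it tends to zero for every estimator.
\end{cor}
\begin{pf}
See Appendix~\ref{app:lower}.
\end{pf}

Both quantization and randomness are needed to go below $2n$ samples.

\begin{prop}\label{prop:need}
Let $\cv=\mathbf e_1$.
\begin{itemize}
\item[(a)] Let $\x_0$ be uniform on $[0,1]^n$. For every estimator based on the exact values $y[0],\dots,y[2n-2]$, there is a real $G$ with spectral radius below one for which it outputs $p_G$ with probability zero.
\item[(b)] There are two integer networks, with suitable initial states, whose first $2n-1$ outputs agree and whose shortest recurrences are $z^n$ and $(z-1)^n$.
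\end{itemize}
\end{prop}
\begin{pf}
See Appendix~\ref{app:need}.
\end{pf}

\subsection{Networks of Identical Agents}

In the model of identical agents of \citet{Hayhoe20}, each agent has a known state matrix $A$, and the output is
\begin{equation}\label{eq:multi}
y[k]=(\cv\otimes\bm\gamma)\tp(I\otimes A+G\otimes I)^k(\x_0\otimes\bm\beta)
\end{equation}
for known vectors $\bm\beta$ and $\bm\gamma$ with $\bm\gamma\tp\bm\beta\neq0$. We take $A$, $\bm\beta$ and $\bm\gamma$ to be rational and scale $\bm\gamma$ so that $\bm\gamma\tp\bm\beta=1$. Put $\nu_k\coloneqq\bm\gamma\tp A^k\bm\beta$, and choose $a\ge1$ with $|\nu_k|\le a^k$ for all $k$.

\begin{cor}\label{cor:multi}
Assume (A1), (A2) and \eqref{eq:b}, with $1\le j\le n$, and let $N=n+j$. If the outputs \eqref{eq:multi} are measured with errors at most $2^{-b}(3Na)^{-N}$, then $p_G$ is recovered from the first $r+j$ of them, in polynomial time, with probability at least $1-\delta$.
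\end{cor}
\begin{pf}
See Appendix~\ref{app:multi}.
\end{pf}

\section{Continuous-Time Dynamics}\label{sec:ct}

We now turn to the system
\begin{equation}\label{eq:ct}
\dot\x(t)=G\x(t),\quad\x(0)=\x_0,\quad y(t)=\cv\tp\x(t),
\end{equation}
sampled with period $\tau$. The matrix $e^{\tau G}$ is in general not rational, so Theorem~\ref{thm:main} does not apply to the samples. It does apply to the derivatives $y^{(k)}(0)=\cv\tp G^k\x_0$. We estimate these by finite differences and treat the truncation error as measurement error.

\begin{thm}\label{thm:ct}
Let $\K$ be the closed unit disc, and assume (A1), (A2) and \eqref{eq:b}, with $1\le j\le n$. Suppose that $\|G\|_\infty\le1$ and that $\|\cv\|_1\|\x_0\|_\infty\le B$ almost surely, where $B\ge1$. Let $0\le\ell\le n$ and $N=n+j+\ell$, and let $\tau\in(0,1/8]$ be a rational number with
\begin{equation}\label{eq:tau}
3B\,4^N\tau^{\ell+1}\le2^{-b}.
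\end{equation}
If $y(0),y(\tau),\dots,y((N-1)\tau)$ are measured with errors at most $\tau^N$, then $p_G$ is recovered in polynomial time with probability at least $1-\delta$.

In particular, let $0<\theta\le1$, $B\le2^n$, $\delta=2^{-n}$ and $j=\ell=\lceil\theta n/2\rceil$, and let $b$ be the least integer satisfying \eqref{eq:b}. Then $N\le(1+\theta)n+2$, and every rational $0<\tau\le(2q)^{-C_3/\theta^2}$ is admissible, whatever the value of $n$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:ct}.
\end{pf}

The choice $j=1$, $\ell=0$ uses $n+1$ samples, but \eqref{eq:tau} then asks for a period that is exponentially small in $n^2$. It is the factor $1/j$ in \eqref{eq:b} that permits a period independent of the size of the network.

\section{Examples}\label{sec:ex}

For the normalized Laplacian of a path on three nodes, observed at an end node, write $\x_0=(x_1,x_2,x_3)$. The outputs are $x_1$, $x_2$, $(x_1+x_3)/2$, $x_2,\dots$. Almost surely, the first rational relation among them is $y[3]-y[1]=0$. It gives $p_G(z)=z^3-z$ after four samples, whereas the Hankel system uses six.

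Now take any unweighted directed graph with out-degrees at most $\Delta\ge2$, adjacency matrix $A$ and out-degree matrix $D$, observed at one agent. The matrix $A/\Delta$ and the consensus matrix $I-(D-A)/\Delta$ satisfy (A1) with $q=\Delta$ and $\K$ the unit disc. The dynamics driven by $A$ itself reduces to the first case on dividing $y[k]$ by $\Delta^k$. If all degrees are positive, $D^{-1}A$ satisfies (A1) with $q=\operatorname{lcm}(1,\dots,\Delta)$. For undirected graphs one may take $\K=[-1,1]$ in all three cases.

Hence, for bounded degree, fixed $\theta\in(0,1]$ and a uniform initial state, an agent recovers its observable spectrum with high probability from $n+\lceil\theta n\rceil$ of its own states, each known to $O(n)$ bits.

\section{Conclusion}\label{sec:conc}

For networks with quantized weights, integer output weights and a random initial state, we have reduced the horizon for exact spectral recovery from $2n$ to the optimal $n+1$. For spectra in the unit disc ($q\ge2$) or in $[-1,1]$ ($q\ge3$), and $n+j$ samples with $j=o(n)$, we have found the required precision to leading order and approached it within any fixed factor in polynomial time.

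Two questions remain. When $j$ is proportional to $n$, our bounds do not identify the leading constant. Also, the hard instances in Theorem~\ref{thm:lower} are directed and may have large weights, so narrower classes, such as unweighted undirected graphs, may need fewer bits.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

There are countably many rational polynomials. Hence, almost surely, every rational $f$ with $\cv\tp f(G)\x_0=0$ satisfies $\cv\tp f(G)=0$. On this event, the rational relations among $y[0],\dots,y[d]$ are exactly the rational multiples of $p_G$ of degree at most $d$. In particular there is no nonzero relation for $d<r$. If $\cv$ is rational then so is $p_G$, which proves the second claim.

For real $\cv$, the characteristic polynomial of $G$ gives a nonzero rational relation among $y[0],\dots,y[n]$. Any such relation is a multiple of $p_G$, and hence a recurrence for the whole sequence. It determines $y[n+1],\dots,y[2n-1]$, and the Hankel method then gives $p_G$ almost surely. \qed

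\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We divide $f$ by a coarse approximation $g$ of the unknown polynomial, and integrate the quotient against monic polynomials that are small on $\K$. The second step is the device used by \citet{Polya28} to bound Hankel determinants. In this proof $C$ may change from line to line.

\emph{Construction.} Fix a rational $\rho\in(\kappa,2^\epsilon\kappa]$. By (F1) there is a monic $h$ of some degree $\ell\ge1$ with $\max_\K|h|<\rho^\ell$. Since $\K$ is symmetric, we may average $h(z)$ with $\overline{h(\bar z)}$ and then perturb the coefficients, so that $h$ is rational. Put
\[
h_k(z)\coloneqq z^{k\bmod\ell}\,h(z)^{\lfloor k/\ell\rfloor},
\]
which is monic of degree $k$. Fix a polygonal cycle $\Gamma$ in $\{|h|<\rho^\ell\}\setminus\K$ that winds once around every point of $\K$. On $\Gamma$ we have $|h_k|\le C\rho^k$ for all $k$.

Choose a rational $\mu>0$ with
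\[
2\mu\le(1-2^{-\epsilon/2})\operatorname{dist}(\Gamma,\K).
\]
For $\lambda\in\K$, obtain $\tilde\lambda$ by rounding the real and imaginary parts of $\lambda$ toward zero to multiples of $\mu$. Rounding commutes with conjugation, and $|\lambda-\tilde\lambda|\le2\mu$. Therefore $\Gamma$ winds once around $\tilde\lambda$, and
\begin{equation}\label{eq:round}
|z-\lambda|\le2^{\epsilon/2}|z-\tilde\lambda|\qquad(z\in\Gamma).
\end{equation}
The set $\tilde\K$ of rounded points is finite. There are at most $(d+1)^{|\tilde\K|}$ real monic polynomials $g$ of degree $d$ with roots in $\tilde\K$, and all of them are rational. For each such $g$, define $T$ by $(Tf)_0=f_0$ and
\[
(Tf)_i\coloneqq\rho^{-i}\,[z^{-1}]\,\frac{h_{i-1}f}{g},\qquad1\le i\le d.
\]
Here $[z^{-1}]$ denotes the coefficient of $z^{-1}$ in the expansion at infinity. These matrices form $\mathcal T_d$. Their entries have bit length polynomial in $d$ and are computed by power series division.

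\emph{Part (a).} Write $f/g=\sum_{m\ge0}\varphi_mz^{-m}$. For $i\le d$,
\begin{equation}\label{eq:conv}
f_i=\sum_{m=0}^ig_{i-m}\varphi_m,\qquad g_0=1.
\end{equation}
Thus $\varphi_i$ equals $f_i$ plus a linear combination of $f_0,\dots,f_{i-1}$. As $h_{i-1}$ is monic, $\rho^i(Tf)_i$ equals $\varphi_i$ plus a linear combination of $\varphi_1,\dots,\varphi_{i-1}$. This proves (a).

\emph{Part (b).} We have $zh_k=h_{k+1}$ unless $\ell$ divides $k+1$. In that case $zh_k-h_{k+1}$ is a combination of $h_{k+1-\ell},\dots,h_k$ whose coefficients are those of $z^\ell-h$. By induction, $z^k$ is a combination of $h_0,\dots,h_k$ whose coefficients have absolute sum at most $\|h\|_1^k$. Since $\varphi_0=(Tf)_0$ and $\varphi_m=[z^{-1}](z^{m-1}f/g)$, it follows that $|\varphi_m|\le C^m\|Tf\|$ for $m\le d$. Now (b) follows from \eqref{eq:conv} and $\|g\|_1\le C^d$.

\emph{Part (c).} Let $g$ be obtained by rounding the roots of $p$. It is real, and $|p/g|\le2^{\epsilon d/2}$ on $\Gamma$ by \eqref{eq:round}. The cycle $\Gamma$ winds once around every root of $g$. For $i\ge1$ the residue theorem gives
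\[
|(Tp)_i|=\frac{\rho^{-i}}{2\pi}\Bigl|\oint_\Gamma\frac{h_{i-1}\,p}{g}\,dz\Bigr|\le C2^{\epsilon d/2}.
\]
Also $(Tp)_0=1$. Hence $\|Tp\|\le C\sqrt{d+1}\,2^{\epsilon d/2}\le C_12^{\epsilon d}$ for $C_1$ large enough. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The algorithm makes polynomially many calls to (F2), each on a rational basis of polynomial size. This gives the running time. We prove correctness in five steps.

\emph{Step 1: the algorithm stops at or before $d=r$.} The polynomial $p_G$ annihilates the exact outputs, and $\|p_G\|_1\le C_1^n$. By (A3), each of the last $j$ coordinates of $\Phi_T(p_G)$ has modulus at most one. For the matrix $T$ of Lemma~\ref{lem:cover}(c),
\[
\|\Phi_T(p_G)\|\le C_12^{\epsilon n}+\sqrt n.
\]
By (F2) and \eqref{eq:R}, the vector returned for this $T$ has length at most $R$.

Call $(d,T,f)$ a \emph{competitor} if $d\le r$, $T\in\mathcal T_d$, $f\in\PP_d$, $\|Tf\|\le R$, and $p_G$ does not divide $f$. The set of competitors depends neither on $\x_0$ nor on the errors. If no competitor has $\|\Phi_T(f)\|\le R$, then the algorithm stops with a nonzero multiple of $p_G$ of degree at most $d\le r$. This forces $d=r$, and the output is $p_G$.

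\emph{Step 2: a small-ball estimate.} Let $W$ be an integer $t\times n$ matrix of rank $t$, and let $u\ge2^{-b}$. We claim that
\begin{equation}\label{eq:ball}
\Pr\bigl(\|W\x_0\|_\infty\le u\bigr)\le(3u)^t.
\end{equation}
Choose $t$ columns forming a nonsingular matrix $W'$, let $\x'$ consist of the corresponding entries of $\x_0$, and condition on the other entries. The event then says that $W'\x'$ lies in a fixed cube of side $2u$. In the case of densities, it has probability at most $(2u)^t/|\det W'|\le(2u)^t$. In the discrete case, $W'$ maps $M^{-1}\mathbb Z^t$ injectively into itself, and the cube contains at most $(2uM+1)^t$ points of that grid. The probability is then at most $(2u+1/M)^t\le(3u)^t$.

\emph{Step 3: a single competitor.} Put $Z=qG$ and $F(z)=q^df(z/q)$, both of which have integer coefficients. Define the \emph{defect} of the competitor by
\[
s\coloneqq r-\deg\gcd(f,p_G)\ge1,
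\]
and let $t=\min\{s,j\}$. Let $W$ be the integer matrix with rows
\[
\cv\tp Z^kF(Z)=q^{d+k}\cv\tp G^kf(G),\qquad0\le k<t.
\]
These rows are independent. Otherwise $p_G$ would divide $wf$ for some nonzero $w$ of degree below $s$, and then $p_G/\gcd(f,p_G)$, which has degree $s$, would divide $w$.

Suppose that $\|\Phi_T(f)\|\le R$ for some admissible errors. By (A3) and Lemma~\ref{lem:cover}(b), for $k<j$,
\begin{align*}
|\cv\tp G^kf(G)\x_0|&\le2^{-b}C_1^nR+2^{-b}\|f\|_1\\
&\le2^{1-b}C_1^{n+1}R.
\end{align*}
As $d+k\le2n$, this implies $\|W\x_0\|_\infty\le2^{1-b}C_1^{n+1}Rq^{2n}$. The last event involves $\x_0$ alone. By \eqref{eq:ball}, its probability is at most $\xi^t$, where
\[
\xi\coloneqq2^{-b}(2q)^{C_4n}
\]
for a suitable constant $C_4$.

\emph{Step 4: counting competitors.} There are at most $(n+1)^{C_1+1}$ pairs $(d,T)$. Fix one of them. Once $f_0,\dots,f_{i-1}$ are chosen, Lemma~\ref{lem:cover}(a) shows that $(Tf)_i$ runs through an arithmetic progression of step $(q\rho)^{-i}$ as $f_i$ runs through $q^{-i}\mathbb Z$. Since $q\rho\ge1$, at most $3R(q\rho)^i$ values of $f_i$ give $|(Tf)_i|\le R$. The number of possible prefixes $(f_0,\dots,f_m)$ is therefore at most
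\begin{equation}\label{eq:prefix}
(3R)^{m+1}(q\rho)^{m(m+1)/2}.
\end{equation}
Take $m=d\le n$, and recall that $\log R=2\epsilon n+O(1)$ and $\rho\le2^\epsilon\kappa$. The total number of competitors is then at most $2^E(2q)^{C_5n}$, where
\[
E\coloneqq\frac{n^2}{2}\bigl(\log(q\kappa)+5\epsilon\bigr).
\]

A competitor of defect $s<j$ is tested by fewer than $j$ independent equations, so we need a better count for these. The monic polynomial $\gcd(f,p_G)$ is obtained by removing $s$ roots from $p_G$, which leaves at most $n^s$ choices. A multiple of it of degree at most $d$ is determined by its coefficients $f_0,\dots,f_m$, where $m=d-(r-s)\le s$. By \eqref{eq:prefix}, the number of competitors of defect $s$ is at most
\[
(n+1)^{C_1+1}n^s(3R)^{s+1}(q\rho)^{s(s+1)/2}\le(2q)^{C_5ns},
\]
after enlarging $C_5$. Here we used $1\le s\le n$.

\emph{Step 5: the union bound.} By Steps 3 and 4, the probability of failure is at most
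\[
2^E(2q)^{C_5n}\xi^j+\sum_{s=1}^{j-1}\bigl((2q)^{C_5n}\xi\bigr)^s.
\]
Take $C=C_4+C_5+2$ in \eqref{eq:b}. Then
\[
\xi\le\tfrac{\delta}{4}\,2^{-E/j}(2q)^{-C_5n}.
\]
The first term is thus at most $\delta/4$. Since $E\ge0$, the sum is at most $\sum_{s\ge1}(\delta/4)^s\le\delta/3$. \qed

For Remark~\ref{rmk:realc}, observability makes $p_G$ the characteristic polynomial of $G$, so that still $p_G\in\PP_n$. Only the use of \eqref{eq:ball} changes. Let $O$ have rows $\cv\tp G^k$, $0\le k<n$. Reducing $z^kF$ modulo the characteristic polynomial of $Z$ gives
\[
W=W_0\operatorname{diag}(1,q,\dots,q^{n-1})\,O,
\]
where $W_0$ is an integer matrix of rank $t$. Hence $\det(WW\tp)\ge\sigma^{2t}\det(W_0W_0\tp)\ge\sigma^{2t}$. By the Cauchy--Binet formula, some $t\times t$ minor of $W$ has modulus at least $(\sigma/\sqrt n)^t$. Using this minor in Step 2 replaces $\xi$ by $\xi\sqrt n/\sigma$.

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}}\label{app:lower}

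We first construct a set $\mathcal F$ of monic polynomials of degree $n$ in $\PP_n$, with all roots in $\K$, such that
\begin{equation}\label{eq:count}
|\mathcal F|\ge(q\kappa)^{n^2/2}(2n)^{-n}.
\end{equation}
For the disc, take all $z^n+\sum_{i=1}^na_iz^{n-i}$ with $a_i\in q^{-i}\mathbb Z$ and $|a_i|\le1/n$. Their roots have modulus at most one, and there are at least $q^i/n$ choices of $a_i$. This gives \eqref{eq:count}.

For the interval we perturb a Chebyshev polynomial, as in \citet{Robinson62}. Let $t_k$ be the monic Chebyshev polynomial of degree $k$, so that $|t_k|\le2^{1-k}$ on $[-1,1]$. Consider
\[
p=t_n+\sum_{i=2}^na_it_{n-i},\qquad|a_i|\le\frac{q^{-i}}2+\frac{2^{-i}}{4n}.
\]
The coefficient of $z^{n-1}$ is zero. Given $a_2,\dots,a_{i-1}$, the coefficient of $z^{n-i}$ lies in $q^{-i}\mathbb Z$ exactly when $a_i$ lies in a certain coset of $q^{-i}\mathbb Z$. The allowed range contains at least $\lfloor1+(q/2)^i/(2n)\rfloor\ge(q/2)^i/(2n)$ points of this coset. Since $\sum_{i=2}^ni\ge n^2/2$, we obtain \eqref{eq:count}. Moreover, as $q\ge3$, on $[-1,1]$ we have
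\[
2^{n-1}|p-t_n|\le\sum_{i=2}^n2^i|a_i|\le\frac12\sum_{i\ge2}\Bigl(\frac23\Bigr)^i+\frac14<1.
\]
So $p$ alternates in sign at the $n+1$ extremal points of $t_n$, and all its roots lie in $[-1,1]$.

For $p\in\mathcal F$, let $Z$ be the companion matrix of $q^np(z/q)$, with ones on the superdiagonal and the coefficients in the last row, and let $G=Z/q$. Then $\mathbf e_1\tp G^k=q^{-k}\mathbf e_{k+1}\tp$ for $k<n$. Hence $p_G=p$ and (A1) holds. The first $n$ outputs lie in $[0,1]$ and do not depend on $p$.

To bound the later outputs, write
\[
\sum_{k\ge0}y[k]u^k=\frac{w(u)}{\prod_{i=1}^n(1-\lambda_iu)},
\]
where the $\lambda_i$ are the roots of $p$ and $\deg w<n$. The coefficients of $w$ have modulus at most $\|p\|_1\le2^n$. Those of $\prod_i(1-\lambda_iu)^{-1}$ are bounded in modulus by those of $(1-u)^{-n}$. Therefore $|y[k]|\le2^n\binom{n+k}{k}\le16^n$ for $k<2n$, and each rounded output takes at most $2^{b+4n+1}$ values.

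Fix $\x_0$ and the random seed of the estimator. As $p$ varies, the estimator sees at most $2^{j(b+4n+1)}$ different inputs, so it is correct for at most that many $p$. Averaging over $\x_0$, the seed and a uniform $p\in\mathcal F$, and using \eqref{eq:count}, gives the bound. If $j=0$, there is only one input even without rounding. The bound $1/3$ follows in the same way from the three polynomials $z^n$ and $(z\pm1)^n$. \qed

For the corollary, note that $q\kappa\ge3/2$, so $n\log(2q)=o(b^\star)$. Choose $\epsilon$ with $5\epsilon\le\frac\theta2\log\frac32$, and take $\delta=2^{-n}$. If $b\ge(1+\theta)b^\star$, then \eqref{eq:b} holds for all large $n$. If $b\le(1-\theta)b^\star$, the logarithm of the bound in Theorem~\ref{thm:lower} is at most $-\frac\theta2n^2\log(q\kappa)+o(n^2)$, which tends to $-\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:need}}\label{app:need}

(a) Let $G$ be the companion matrix of $z^n+\sum_{i<n}\alpha_iz^i$, with $\bm\alpha$ uniform on $\{\|\bm\alpha\|_1<1\}$ and independent of $\x_0$. Its spectral radius is below one. The map $(\bm\alpha,\x_0)\mapsto(y[0],\dots,y[2n-1])$ is a polynomial map of $\mathbb R^{2n}$. Solving the Hankel system gives a rational left inverse wherever the $n\times n$ Hankel matrix is nonsingular, as it is at $(\mathbf 0,\mathbf e_n)$. The Jacobian determinant is thus a nonzero polynomial, and so the $2n$ outputs have a joint density.

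Fix the seed of the estimator. Its output, used as a recurrence, predicts $y[2n-1]$ as a measurable function of the earlier samples. The prediction is correct whenever the estimator is. The graph of a measurable function is a null set, so the probability of success averaged over $\bm\alpha$ is zero.

(b) Take the partial fraction decomposition
\[
\frac1{z^n(z-1)^n}=\frac{w_1(z)}{z^n}-\frac{w_2(z)}{(z-1)^n},
\]
in which both fractions are strictly proper and in lowest terms. Expand each as $\sum_ky[k]z^{-k-1}$. The two sequences have shortest recurrences $z^n$ and $(z-1)^n$, and they are outputs of the corresponding integer companion matrices. The left side is $O(z^{-2n})$, so they agree for $k\le2n-2$. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}\label{app:multi}

Let $\sigma_k=\cv\tp G^k\x_0$. The matrices $I\otimes A$ and $G\otimes I$ commute. As in \citet{Hayhoe20}, the binomial theorem gives
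\[
y[k]=\sigma_k+\sum_{s<k}\binom ks\nu_{k-s}\sigma_s.
\]
Solve this system by forward substitution, using measurements with errors at most $\eta$. For $k<N$ we have $\binom ks\le N^{k-s}$, so the absolute error $e_k$ in $\sigma_k$ satisfies
\[
e_k\le\eta+\sum_{s<k}(Na)^{k-s}e_s.
\]
By induction, $e_k\le\eta(3Na)^k$. For $\eta=2^{-b}(3Na)^{-N}$ the computed values therefore satisfy (A3), and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:ct}}\label{app:ct}

Let $U=e^{\tau G}-I$, so that $\|U\|_\infty\le e^\tau-1\le2\tau$. Write $(\ln(1+u))^k=\sum_{i\ge0}a_{ki}u^i$. The numbers $a_{ki}$ are rational. Since $|\ln(1+u)|<1$ for $|u|=1/2$, Cauchy's estimate gives $|a_{ki}|\le2^i$. As $\|\tau G\|_\infty<\ln2$, the logarithmic series at $U$ sums to $\tau G$. Hence
\begin{align*}
\cv\tp G^k\x_0&=\tau^{-k}\sum_{i\ge0}a_{ki}\,\cv\tp U^i\x_0,\\
\cv\tp U^i\x_0&=\sum_{m=0}^i(-1)^{i-m}\binom im y(m\tau).
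\end{align*}
Truncate the first sum to $i<N$ and insert the measurements. For $k\le n+j-1$, the resulting rational estimate of $\cv\tp G^k\x_0$ has error at most
\begin{align*}
\tau^{-k}\Bigl(\tau^N\sum_{i<N}4^i+B\sum_{i\ge N}(4\tau)^i\Bigr)&\le3B\,4^N\tau^{N-k}\\
&\le3B\,4^N\tau^{\ell+1}.
\end{align*}
By \eqref{eq:tau} these estimates satisfy (A3), and Theorem~\ref{thm:main} applies.

For the last statement, we have $b=O(\theta^{-1}n\log2q)$, $N\le3n$ and $\ell+1\ge\theta n/2$. Thus \eqref{eq:tau} holds as soon as
\[
\log\frac1\tau\ge\frac{2(b+7n+2)}{\theta n}.
\]
The right side is $O(\theta^{-2}\log2q)$, uniformly in $n$. Taking $C_3\ge3$ large enough also ensures $\tau\le1/8$. \qed

\end{document}
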